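\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Typical Max-Cut Instances Have Hard Subproblems:\\
Lower Bounds for Training to Estimate Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Megiddo, Wasserkrug, Davidovich and Shtern bound the error of an estimator of
optimal values by its total deviation from the optimality conditions of all
sub-instances. We show that for Max-Cut with $n$ nodes and Gaussian rewards,
every ReLU network of bounded depth and polynomial size has total deviation
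$2^{n-o(n)}$ on almost all instances, although a constant predicts the optimal
value with vanishing relative error. Under the randomized exponential-time
hypothesis, the same holds for every polynomial-time estimator, for infinitely
many $n$. The reason is that a worst-case quadratic problem with
$\Theta((\ln n/\ln\ln n)^2)$ variables can be hidden among the sub-instances
of a random instance. This order is optimal for encodings by blocks of
variables. The construction also shows, under the same hypothesis, that the
Sherrington--Kirkpatrick model with typical couplings is hard to optimize in a
worst-case external field.
\end{abstract}

\section{Introduction}

Fixing the $n$ binary variables of an optimization problem one after another
produces a tree of sub-instances. The optimal value at each of its $2^n-1$
internal nodes is the larger of the optimal values at the two children.
Megiddo, Wasserkrug, Davidovich and Shtern \cite{MWDS} proved that the expected
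error $\Phi$ of any estimator at the root is at most its expected total
deviation $\Psi$ from these conditions. They proposed to train a neural network
with $\Psi$ as the loss, and pointed out that the depth of the network is not
tied to $n$. Their inequality is useful for a distribution of instances only if
some network makes $\Psi$ small. Worst-case hardness does not settle whether
this is possible, because the instances are random.

Bounds on value errors in terms of such deviations are classical \cite{WB}.
Examples in which the two quantities behave differently are given in
\cite{FMPNG}. Networks for Knapsack whose depth grows with $n$ are constructed
in \cite{HS}, where lower bounds beyond those implied by NP-hardness are posed
as a problem. Our main distribution is Max-Cut with Gaussian rewards, which is
the Sherrington--Kirkpatrick (SK) model. The hardness results we know for this
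model concern the partition function \cite{GK}, restricted classes of
algorithms (for example, \cite{HuS}), or certification under an average-case
conjecture \cite{BKW}. We know of no earlier reduction from a worst-case
problem to optimization with typical SK couplings.

We show that $\Psi$ is nearly as large as the number of conditions, and that
rare instances are not the cause. Denote
\[
\ell(n)=(\ln n/\ln\ln n)^2 ,
\]
and fix $\eps>0$. On almost all instances, a ReLU network with $L$ hidden
layers and $s\ge2$ units violates at least $2^{n-n^\eps}$ conditions by at
least $2^{-O(\ell(n))}$ each, unless $L\ln s=\Omega(\ell(n))$
(Theorem~\ref{thm:net}). This needs no complexity assumption and no bound on
the weights. In particular, a network of polynomial size needs depth
$\Omega(\ln n/(\ln\ln n)^2)$ before the inequality of \cite{MWDS} says
anything. Under the randomized exponential-time hypothesis, we obtain a similar
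bound for arbitrary algorithms (Theorem~\ref{thm:alg}), and hardness of the SK
model in a worst-case field (Theorem~\ref{thm:sk}). A shorter argument gives a
stronger depth bound for random Knapsack, in expectation only
(Theorem~\ref{thm:knap}).

The idea is as follows. In a sub-instance of Max-Cut, the fixed variables act
on the free ones through a linear term. There are so many sub-instances that
this term can be chosen almost at will, but the quadratic term remains random.
Searching it for a prescribed submatrix gives only $O(\ln n)$ variables, as with
cliques in a random graph, and such problems can be solved by enumeration in
polynomial time. To get past this barrier, we represent each variable of a hard
problem by a block of nodes, and let the block sizes grow geometrically. The
freedom in choosing a large block then pays for canceling its interaction with
all the smaller ones. This gives $\Omega(\ell(n))$ blocks, and we prove that a
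typical matrix admits only $O(\ell(n))$ (Theorem~\ref{thm:opt}).

Several tools are borrowed. Representing a variable by a ferromagnetic cluster
is familiar from minor embedding \cite{Choi}. Our second-moment calculation
follows the pattern used for planted submatrices \cite{BI}. Counting the
oscillations of a network along a line is the method of Telgarsky \cite{Tel}.

The results limit what the total deviation can certify. They do not say that a
trained network must produce poor cuts, or that the SK model is hard in zero
field. They are asymptotic, and we have not optimized the constants.

\section{Deviations from the optimality conditions}

\begin{definition}
A random symmetric matrix with zero diagonal is {\em standard} if its entries
above the diagonal are independent $N(0,1)$ variables. For a symmetric
$n\times n$ matrix $R$, the {\em Max-Cut} problem is to maximize
$f_R(x)=\sum_{i,j}R_{ij}\,x_i(1-x_j)$ over $x\in\{0,1\}^n$.
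\end{definition}

For $k=0,\ldots,n$ and $\xi\in\{0,1\}^{n-k}$, denote
$V_k^*(\xi;R)=\max\{f_R(x,\xi):x\in\{0,1\}^k\}$. An {\em estimator} $V$ is a
family of measurable functions $V_k(\xi;\cdot)$ with $V_0=V_0^*$. For $k\ge1$,
denote
\[
\delta(k;R,\xi)=\max\big\{V_{k-1}((0,\xi);R),\,V_{k-1}((1,\xi);R)\big\}
-V_k(\xi;R).
\]
The inequality of \cite[Proposition 4]{MWDS} states that for every $R$,
\begin{equation}\label{eq:source}
|V_n(\emptyset;R)-V_n^*(\emptyset;R)|\ \le\
\psi(V;R):=\sum_{k=1}^n\ \sum_{\xi\in\{0,1\}^{n-k}}|\delta(k;R,\xi)| .
\end{equation}
Let $\Phi(V)$ and $\Psi(V)$ be the expectations of the two sides for a standard
$R$.

It is easy to make $\Phi$ small. The optimal value has mean of order $n^{3/2}$,
and it is a maximum of linear forms of norm at most $n/2$. By the Gaussian
Poincar\'e inequality, predicting the mean gives $\Phi\le n/2$. Note also that
the estimator with $V_k=0$ for all $k\ge 1$ has $\Psi\le n2^n$.

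\begin{definition}
For $\eta>0$, let $\nu_\eta(V;R)$ be the number of pairs $(k,\xi)$ with
$|\delta(k;R,\xi)|>\eta$. A pair $(k,\xi)$ is {\em $\eta$-clean} for $R$ if
$|\delta(j;R,\xi')|\le\eta$ whenever $1\le j\le k$ and $\xi'$ ends with $\xi$.
\end{definition}

Thus, $\psi\ge\eta\,\nu_\eta$. We will bound $\nu_\eta$ from below, which also
covers other losses, such as the sum of squared deviations. We need the
following standard fact (compare \cite{WB}).

\begin{prop}\label{prop:clean}
If $(k,\xi)$ is $\eta$-clean, then $|V_k(\xi;R)-V_k^*(\xi;R)|\le k\eta$.
Moreover, the greedy completion $x$ of $\xi$, which always moves to a child with
the larger estimate, satisfies $f_R(x,\xi)\ge V_k^*(\xi;R)-2k\eta$.
\end{prop}
\begin{proof}
The error at a node is at most $\eta$ plus the larger of the errors at its
children, which gives the first claim. Each of the $k$ greedy steps lowers the
estimate by at most $\eta$, and $V_0=f_R$.
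\end{proof}

\begin{remark}
The bound $\Phi\le\Psi$ cannot be improved by giving some deviations fixed
coefficients smaller than $1$. Fix $(k,\xi)$. With positive probability, $\xi$
extends to an optimal solution. On this event, add $1$ to $V^*$ at $(k,\xi)$
and at all its ancestors. The error at the root is then $1$, and the only
nonzero deviation is $|\delta(k;R,\xi)|=1$.
\end{remark}

\section{Hiding a small instance in a random matrix}\label{sec:hide}

For a symmetric $k\times k$ matrix $J$ with zero diagonal, a {\em field}
$h\in\bbR^k$, and $\sigma\in\{\pm1\}^k$, denote
\[
H(\sigma;J,h)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i,
\qquad M(J,h)=\max_\sigma H(\sigma;J,h).
\]
Let $c_0=10^{-6}$. A {\em target} is a symmetric $m\times m$ matrix $K$ with
zero diagonal such that
\[
m\le c_0\,\ell(k)\qquad\mbox{and}\qquad |K_{ab}|\le k^{c_0}.
\]
Throughout, $k$ is sufficiently large, and the $o(1)$ terms are uniform over
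targets.

\subsection{The construction}

Define
\[
G=\Big\lfloor\frac{\ln k}{3000}\Big\rfloor,\qquad
q=\Big\lfloor\frac{\ln k}{100(\ln\ln k)^2}\Big\rfloor,\qquad
\lambda=\tfrac12\sqrt{\ln k},\qquad \zeta=e^{-(\ln k)^3},
\]
and, for $a,b=1,\ldots,m$,
\[
\beta_a=4^{G+\lceil a/q\rceil},\qquad
\theta_{ab}=\min\big\{1,\ (\ln k)^{-3}\sqrt{\beta_a/\beta_b}\,\big\}.
\]
Since $m\le qG$, we have
\begin{equation}\label{eq:sizes}
k^{1/3000}\le\beta_a\le k^{1/1000}\qquad\mbox{and}\qquad
\beta_1+\cdots+\beta_a\le 2q\beta_a\le k^{1/900}.
\end{equation}

Fix disjoint sets $\Pi_1,\ldots,\Pi_m\subseteq\{1,\ldots,k\}$ of size
$\lfloor k/m\rfloor$. Independently for each $a$, choose a uniformly random
{\em block} $B_a\subseteq\Pi_a$ of size $\beta_a$. Let $U=\bigcup_aB_a$. Let
$P_a$ be the orthogonal projection of $\bbR^{B_a}$ onto the constant vectors,
and let $Q_a=I-P_a$.

Take an independent standard matrix $W$, and obtain $J$ from it by changing
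only entries in $U\times U$. For distinct $i,j\in B_a$, put
$J_{ij}=W_{ij}+\lambda/\sqrt{\beta_a}$. For $a\ne b$, replace the
$B_a\times B_b$ submatrix $W^{ab}$ by
\begin{equation}\label{eq:plant}
J^{ab}=Q_aW^{ab}Q_b+\theta_{ab}\,Q_aW^{ab}P_b+\theta_{ba}\,P_aW^{ab}Q_b
+\zeta^2P_aW^{ab}P_b+\frac{K_{ab}}{\beta_a\beta_b}\one\one^\top .
\end{equation}
The matrix $J$ is symmetric. The first change holds each block together. The
second damps the row and column sums between blocks, and sets the total
interaction of $B_a$ and $B_b$ almost exactly to $K_{ab}$.

For $y\in[-1,1]^m$, define a field $h(y)$, affine in $y$, by
\[
h_i(y)=k^2\quad(i\notin U),\qquad
h_i(y)=\frac{y_a}{\beta_a}-\sum_{j\notin U}J_{ij}\quad(i\in B_a).
\]
For $\tau\in\{\pm1\}^m$, let $\bar\tau\in\{\pm1\}^k$ equal $\tau_a$ on $B_a$ and
$+1$ outside $U$. For $\sigma\in\{\pm1\}^k$, let $\pi(\sigma)\in\{\pm1\}^m$
list the majority signs of $\sigma$ on the blocks, with ties resolved as $+1$.

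\subsection{The matrix is almost standard}

The {\em second moment} of a distribution on $\bbR^d$ will mean $\EE[g^2]$,
where $g$ is its density relative to $N(0,I)$ and the expectation is under
$N(0,I)$. It is multiplicative over independent coordinates. By direct
integration, the second moment of $N(\mu,v)$, $0<v\le1$, is
\begin{equation}\label{eq:chi}
\frac{e^{\mu^2/(2-v)}}{\sqrt{v(2-v)}}\ \le\ \frac{e^{\mu^2}}{\sqrt v}.
\end{equation}

\begin{prop}\label{prop:row}
Let $P$ project $\bbR^\beta$ orthogonally onto the constant vectors, and let
$0<x,z\le1$. Consider the normal distribution with mean $\mu\one/\sqrt\beta$
and covariance $x^2(I-P)+z^2P$. Its marginal on any $t$ coordinates has second
moment at most $x^{-t}(e^{\mu^2}/z)^{t/\beta}$.
\end{prop}
\begin{proof}
Let $r=t/\beta>0$. In the constant direction, the marginal has mean
$\mu\sqrt r$ and variance $(1-r)x^2+rz^2\ge x^{2(1-r)}z^{2r}$. In the $t-1$
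orthogonal directions it has mean $0$ and variance $x^2$. By (\ref{eq:chi}),
the second moment is at most $x^{-(t-r)}z^{-r}e^{\mu^2r}$.
\end{proof}

\begin{prop}\label{prop:tv}
The total variation distance between $J$ and a standard matrix is $o(1)$.
\end{prop}
\begin{proof}
Let $J_{(b)}$ be the matrix obtained by making only the changes within
$B_1\cup\cdots\cup B_b$, so that $J_{(0)}=W$ and $J_{(m)}=J$. It suffices to
show that $J_{(b-1)}$ and $J_{(b)}$ are at distance at most $k^{-1/4}$.

Condition on $B_1,\ldots,B_{b-1}$. Consider the entries within $\Pi_b$, and
those between $\Pi_b$ and the earlier blocks. In both matrices they are
independent of the remaining entries, which coincide. In $J_{(b-1)}$ they are
independent $N(0,1)$ variables. In $J_{(b)}$ they have relative density
$\EE_B[g_B]$, where $g_B$ is their relative density given $B_b=B$.

The function $g_B$ depends only on the entries within $B$ and those between $B$
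and the earlier blocks. Let $S=B\cap B'$ and $t=|S|$. The functions $g_B$ and
$g_{B'}$ share only the entries within $S$ and those between $S$ and the
earlier blocks, and they have the same marginal on these entries. Hence,
$\EE[g_Bg_{B'}]$ is the second moment of this marginal.

The entries within $S$ contribute the factor
$\exp\big(\binom t2\lambda^2/\beta_b\big)\le e^{\lambda^2t/2}$. For $a<b$,
multiply (\ref{eq:plant}) on the left by an orthogonal matrix whose first row
is $\one^\top/\sqrt{\beta_a}$. The resulting rows are independent, and they
have the form of Proposition~\ref{prop:row}. The first has $x=\theta_{ba}$,
$z=\zeta^2$ and $|\mu|=|K_{ab}|/\sqrt{\beta_a\beta_b}\le1$. The other
$\beta_a-1$ have $x=1$, $z=\theta_{ab}$ and $\mu=0$. Therefore,
$\EE[g_Bg_{B'}]\le e^{\kappa t}$, where
\[
\kappa=\frac{\lambda^2}2+\sum_{a<b}\Big(\ln\frac1{\theta_{ba}}
+\frac{\beta_a}{\beta_b}\ln\frac1{\theta_{ab}}
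+\frac{1+2(\ln k)^3}{\beta_b}\Big).
\]
For each $j\ge0$, at most $q$ indices $a$ have $\beta_b/\beta_a=4^j$. Thus,
\begin{align*}
\kappa&\le\frac{\ln k}8+q\sum_{j\ge0}\Big(\max\{0,\,3\ln\ln k-j\ln2\}
+4^{-j}(3\ln\ln k+j\ln2)\Big)+o(1)\\
&\le\frac{\ln k}8+7q(\ln\ln k)^2+o(1)\ \le\ \frac{\ln k}4 .
\end{align*}
Now let $B$ and $B'$ be independent uniform choices. A fixed set $S$ lies in
$B'$ with probability at most $(\beta_b/|\Pi_b|)^{|S|}$, so
\[
\EE\big[e^{\kappa|B\cap B'|}\big]
=\EE\sum_{S\subseteq B\cap B'}(e^\kappa-1)^{|S|}
\le\Big(1+\frac{\beta_be^\kappa}{|\Pi_b|}\Big)^{\beta_b}\le1+k^{-1/2}.
\]
The density $\EE_B[g_B]$ therefore has variance at most $k^{-1/2}$, and the
claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The blocks act as single variables}

Condition on the blocks, and denote $Z=J-\EE[J]$. For $T\subseteq U$, denote
$w(T)=\sum_a|T\cap B_a|\sqrt{\beta_a}$.

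\begin{prop}\label{prop:noise}
With probability $1-o(1)$, the following hold simultaneously:
\begin{enumerate}
\item[(i)] $\big|\sum_{j\in B_a}Z_{ij}\big|\le\lambda\sqrt{\beta_a}/8$ for all
$a$ and $i\in B_a$;
\item[(ii)] $\big|\sum_{j\in B_b}Z_{ij}\big|\le\sqrt{\beta_a}/m$ for all
$a\ne b$ and $i\in B_a$;
\item[(iii)] $\big|\sum_{i,j\in T,\,i<j}Z_{ij}\sigma_i\sigma_j\big|
\le\lambda\,w(T)/16$ for all $T\subseteq U$ and $\sigma\in\{\pm1\}^T$;
\item[(iv)] $\sum_{a<b}|\one^\top J^{ab}\one-K_{ab}|\le\zeta$, and
$|J_{ij}|\le k$ for all $i,j$.
\end{enumerate}
\end{prop}
\begin{proof}
Each sum in (i) has variance at most $\beta_a$. By (\ref{eq:sizes}), (i) fails
with probability at most $2|U|e^{-\lambda^2/128}\le2k^{1/900-1/512}$.

The sums in (ii) are the coordinates of
$(\theta_{ab}Q_a+\zeta^2P_a)W^{ab}\one$. Since $\zeta^2\le\theta_{ab}$, their
variances are at most $\theta_{ab}^2\beta_b\le\beta_a/(\ln k)^6$. As
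$m\le(\ln k)^2$, (ii) fails with probability at most $2kme^{-(\ln k)^2/2}$.

For (iii), number the elements of $U$ as $1,2,\ldots$ in the order of the
blocks. Let $|T|=t\ge1$ and $\Sigma=\sum_{i\in T}\sqrt i$. Then
$\Sigma\ge\frac23t^{3/2}$, and $w(T)\ge\Sigma/\sqrt{2q}$ by (\ref{eq:sizes}).
The entries of $Z$ above the diagonal are obtained from those of $W$ by a
linear contraction. Hence, the sum in (iii) has variance at most $t^2/2$, and
it exceeds its bound with probability at most
\[
2\exp\Big(-\frac{\lambda^2w(T)^2}{256\,t^2}\Big)
\le2\exp\Big(-\frac{\Gamma\,\Sigma}{\sqrt t}\Big),
\qquad\mbox{where }\ \Gamma=\frac{\lambda^2}{768\,q}\to\infty .
\]
We have
$\sum_{i\ge1}e^{-\Gamma\sqrt{i/t}}\le\int_0^\infty e^{-\Gamma\sqrt{x/t}}\,dx
=2t/\Gamma^2$. Summing over $T$ and $\sigma$, we find that (iii) fails with
probability at most
\[
\sum_{t\ge1}\frac{2^{t+1}}{t!}\Big(\frac{2t}{\Gamma^2}\Big)^t
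\le2\sum_{t\ge1}\Big(\frac{4e}{\Gamma^2}\Big)^t=o(1).
\]

Finally, $\one^\top J^{ab}\one-K_{ab}=\zeta^2\,\one^\top W^{ab}\one$, so the
sum in (iv) has expectation at most $\zeta^2k^2=o(\zeta)$. The last claim holds
because every $J_{ij}$ is normal, with variance at most $1$ and mean of
absolute value at most $1$.
\end{proof}

Denote by $\mathcal E$ the event of Proposition~\ref{prop:noise}, and let
\[
C=k^2(k-|U|)+\sum_{i,j\notin U,\ i<j}J_{ij}
+\sum_a\ \sum_{i,j\in B_a,\ i<j}J_{ij}.
\]

\begin{theorem}\label{thm:embed}
On the event $\mathcal E$, for all $y\in[-1,1]^m$ and $\sigma\in\{\pm1\}^k$, we
have $\|h(y)\|_\infty\le k^2$ and, with $\tau=\pi(\sigma)$,
\[
H(\sigma;J,h(y))\le H(\bar\tau;J,h(y)),\qquad
\big|H(\bar\tau;J,h(y))-C-H(\tau;K,y)\big|\le\zeta .
\]
In particular, $|M(J,h(y))-C-M(K,y)|\le\zeta$.
\end{theorem}
\begin{proof}
The bound on $h(y)$ follows from (iv). For $i\notin U$, we have
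$h_i(y)=k^2\ge\sum_j|J_{ij}|$, so changing $\sigma_i$ to $+1$ cannot decrease
$H$. We may thus assume that $\sigma=+1$ outside $U$. The interactions between
$U$ and its complement then cancel against the field, and up to an additive
constant $H$ equals
\begin{equation}\label{eq:reduced}
\sum_{i,j\in U,\ i<j}J_{ij}\sigma_i\sigma_j
+\sum_a\frac{y_a}{\beta_a}\sum_{i\in B_a}\sigma_i .
\end{equation}
Substituting $\bar\tau$ gives
$H(\bar\tau;J,h(y))=C+\sum_{a<b}(\one^\top J^{ab}\one)\tau_a\tau_b
+\sum_ay_a\tau_a$. By (iv), this proves the second inequality.

Let $T=\{i:\sigma_i\ne\bar\tau_i\}$ and $t_a=|T\cap B_a|\le\beta_a/2$. When
$\sigma$ is replaced by $\bar\tau$, the linear part of (\ref{eq:reduced})
decreases by at most $2|T|$, and the quadratic part increases by $2F$, where
\[
F=\sum_{i\in T}\ \sum_{j\in U\setminus T}J_{ij}\bar\tau_i\bar\tau_j .
\]
Split $J$ into $\EE[J]$ and $Z$. The means within blocks contribute
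$\sum_a\lambda t_a(\beta_a-t_a)/\sqrt{\beta_a}\ge\lambda w(T)/2$ to $F$. In a
row $i\in B_a$, the absolute values of the means between blocks add up to
$\sum_b|K_{ab}|/\beta_a\le m\le\sqrt{\beta_a}$, so these means contribute at
least $-w(T)$. By (i)--(iii), the contribution of $Z$ is
\[
\sum_{i\in T}\sum_{j\in U}Z_{ij}\bar\tau_i\bar\tau_j
-2\sum_{i,j\in T,\ i<j}Z_{ij}\bar\tau_i\bar\tau_j
\ \ge\ -\Big(\frac\lambda8+1+\frac\lambda8\Big)w(T).
\]
Hence, $F\ge(\lambda/4-2)\,w(T)\ge|T|$, which proves the first inequality.
\end{proof}

\subsection{The number of blocks is optimal}

\begin{definition}
The {\em flexibility} of $J$ is the largest $m$ for which there are a field
$h$, a vector $\sigma\in\{\pm1\}^k$, and disjoint nonempty sets
$B_1,\ldots,B_m$ with the following property. Each of the $2^m$ vectors
$\sigma'$ obtained by negating $\sigma$ on a union of these sets satisfies
$H(\sigma';J,h)\ge M(J,h)-1$.
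\end{definition}

Any encoding of all $m$-variable problems by blocks, as in
Theorem~\ref{thm:embed}, must encode $K=0$, $y=0$. It therefore requires
flexibility at least $m$, whatever block sizes, signs and fields it uses.

\begin{theorem}\label{thm:opt}
With probability $1-o(1)$, the flexibility of a standard $k\times k$ matrix
lies between $\lfloor c_0\,\ell(k)\rfloor$ and $81\,\ell(k)$.
\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:tv} and
Theorem~\ref{thm:embed} with $K=0$ and $y=0$.

For the upper bound, take $h,\sigma,B_1,\ldots,B_m$ as in the definition.
Denote now $\beta_a=|B_a|$ and $Y_{ib}=\sum_{j\in B_b}J_{ij}\sigma_i\sigma_j$.
Multiply $\sigma$ by a sign $\tau_b$ on each $B_b$. Negating a single
coordinate $i\in B_a$ of the resulting vector gains at most $1$. Hence,
\[
\tau_a\,g_i+\sum_b\tau_a\tau_bY_{ib}\ge-\tfrac12 ,
\]
where $g_i$ does not depend on $\tau$. Averaging over $\tau$ and $-\tau$ removes
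$g_i$. Minimizing over $\tau$ then gives
$\sum_{b\ne a}|Y_{ib}|\le Y_{ia}+\frac12$.

For a fixed set $B_a$ of size $\beta$ with fixed signs,
$\sum_{i\in B_a}Y_{ia}$ is a centered normal variable with variance at most
$2\beta^2$. It exceeds $3\beta^{3/2}\sqrt{\ln k}$ with probability at most
$k^{-9\beta/4}$, and there are at most $(2k)^\beta$ signed sets of this size.
Thus, with probability $1-o(1)$, every system as in the definition satisfies
\begin{equation}\label{eq:stable}
\sum_{i\in B_a}\sum_{b\ne a}|Y_{ib}|\le4\beta_a^{3/2}\sqrt{\ln k}
\qquad(a=1,\ldots,m).
\end{equation}

Let $r=\lceil20\ln k/\ln\ln k\rceil$. The range $[1,k]$ is covered by at most
$2\ln k/\ln\ln k+1$ intervals of the form $[x,x\sqrt{\ln k}\,]$. If
$m>81\,\ell(k)$, one of them contains $2r$ of the sizes. Renumber the sets so
that $\beta_1\le\cdots\le\beta_{2r}\le\beta_1\sqrt{\ln k}$. Let
$I=B_{r+1}\cup\cdots\cup B_{2r}$ and $u=|I|$. By (\ref{eq:stable}),
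\begin{equation}\label{eq:ball}
\sum_{i\in I}\sum_{b=1}^r|Y_{ib}|\le4u\sqrt{\beta_1}\,(\ln k)^{3/4}.
\end{equation}
For fixed sets and signs, these $ur$ variables are independent and normal, with
variances at least $\beta_1$. An $\ell_1$-ball of radius $x$ in $\bbR^d$ has
volume $(2x)^d/d!\le(2ex/d)^d$. Hence, (\ref{eq:ball}) has probability at most
\[
\Big(\frac{8e(\ln k)^{3/4}}r\Big)^{ur}\le(\ln k)^{-ur/5}\le k^{-4u}.
\]
The event (\ref{eq:ball}) is specified by $I$ and by the signed sets
$B_1,\ldots,B_r$, whose total size is at most $u$. There are at most
$k^u(2kr+1)^u\le k^{3u}$ such choices, and $\sum_{u\ge1}k^{-u}=o(1)$.
\end{proof}

\section{Sub-instances of a typical instance}\label{sec:sub}

We next let the fixed variables of a Max-Cut instance supply the field $h(y)$.
Fix $0<\eps<1$, and denote
\[
k=\lfloor n^{\eps/5}\rfloor,\qquad n'=n-k .
\]
Given a target $K$, construct $J$ and $h(\cdot)$ as in Section~\ref{sec:hide}.
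Independently, take a uniform $\omega\in\{\pm1\}^{n'}$, a uniform
$v\in[-\zeta,\zeta]^k$, a $k\times n'$ matrix $X$ of independent $N(0,1)$
variables, and a standard $n'\times n'$ matrix $J'$. Define
\[
\xi=\frac{\one+\omega}2,\qquad
X(y)=X+\frac{(h(y)+v-X\omega)\,\omega^\top}{n'},\qquad
R(y)=-\begin{pmatrix}J&X(y)\\ X(y)^\top&J'\end{pmatrix}.
\]
The matrix $R(y)$ is affine in $y$, and $X(y)\omega=h(y)+v$. Thus, for
$x\in\{0,1\}^k$,
\begin{equation}\label{eq:spin}
2f_{R(y)}(x,\xi)=A(y)+H(2x-\one;\,J,\,h(y)+v),
\end{equation}
where $A(y)=\sum_{i<j}R_{ij}(y)+H(\omega;J',0)$ is affine in $y$. By
Theorem~\ref{thm:embed}, on the event $\mathcal E$,
\begin{equation}\label{eq:value}
\big|2V_k^*(\xi;R(y))-A(y)-C-M(K,y)\big|\le(k+1)\zeta
\qquad\mbox{for all }y\in[-1,1]^m .
\end{equation}

We use Gaussian hypercontractivity \cite{Nelson} in the following form (see
\cite[Chapter 11]{OD}). If $u$ and $u'$ are jointly normal, each distributed as
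$N(0,I)$, with cross-covariance $rI$, then
$\EE[g(u)g(u')]\le\|g\|_{1+|r|}^2$ for every $g\ge0$. The norm is taken with
respect to $N(0,I)$.

\begin{prop}\label{prop:transfer}
For every $y\in[-1,1]^m$, the matrix $R(y)$ is at total variation distance
$o(1)$ from a standard matrix $R$. Moreover, for every estimator $V$ and
$\eta>0$,
\begin{equation}\label{eq:transfer}
\PP\big[\nu_\eta(V;R)<2^{n-n^\eps}\big]\ \le\
\PP\big[(k,\xi)\mbox{ is $\eta$-clean for }R(y)\big]+o(1).
\end{equation}
The $o(1)$ terms are uniform in $K$, $y$, $V$ and $\eta$.
\end{prop}
\begin{proof}
Condition on the blocks, $J$ and $J'$, and assume that $\mathcal E$ holds. Let
$\rho$ be the density of $h(y)+v$ relative to $N(0,n'I)$. Since
$\|h(y)+v\|_\infty\le k^2+1\le\sqrt{n'}$,
\[
\rho\le(2\zeta)^{-k}(2\pi en')^{k/2}\le e^{k^2}.
\]
Given $\omega$, the vector $X\omega$ is distributed as $N(0,n'I)$ and is
independent of $X-X\omega\omega^\top/n'$. Therefore, the law of
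$(X(y),\omega)$ has density $\rho(X\omega)$ relative to the law of
$(X,\omega)$.

The relative density of $X(y)$ alone is $\EE_\omega[\rho(X\omega)]$. Let
$\omega'$ be an independent copy of $\omega$, and let
$r=\omega^\top\omega'/n'$. Since $\rho$ has mean $1$, we have
$\EE[\rho^{1+|r|}]\le e^{k^2|r|}$ for each value of $r$. By hypercontractivity,
\[
\EE_X\big[(\EE_\omega\,\rho(X\omega))^2\big]
\le\EE\big[e^{2k^2|r|}\big]
\le2e^{2k^4/n'}-1+\frac{2k^2}{\sqrt{n'}}=1+o(1).
\]
Here we used $e^{|x|}\le2\cosh x-1+|x|$ and $k^4\le n^{4/5}$. Thus, $X(y)$ is
conditionally at distance $o(1)$ from $X$. Together with
Proposition~\ref{prop:tv}, this proves the first claim.

Let $\mathcal A$ be the set of matrices with $\nu_\eta<2^{n-n^\eps}$. The
$2^{n-k}$ nodes at level $k$ have disjoint subtrees. So, for a matrix in
$\mathcal A$, the fraction of these nodes that are not $\eta$-clean is at most
$2^{k-n^\eps}$. Since $\omega$ is independent of $X$ and $\rho\le e^{k^2}$, it
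follows that, conditionally,
\[
\PP\big[R(y)\in\mathcal A\mbox{ and $(k,\xi)$ is not $\eta$-clean for }R(y)\big]
\le e^{k^2}2^{k-n^\eps}=o(1).
\]
By the first claim, $\PP[R\in\mathcal A]\le\PP[R(y)\in\mathcal A]+o(1)$, and
(\ref{eq:transfer}) follows.
\end{proof}

\section{Two classes of estimators}

\subsection{Neural networks}

\begin{definition}
A function $g$ on a Euclidean space has {\em line complexity} at most $N$ if
the following holds for every affine map $t\mapsto R(t)$ and every polynomial
$\varphi$ of degree at most $2$. The real axis can be partitioned into at most
$N$ intervals, possibly single points, on each of which $g(R(t))-\varphi(t)$ is
monotone. An estimator has line complexity at most $N$ if each function
$V_k(\xi;\cdot)$ does.
\end{definition}

This definition allows a different network for every pair $(k,\xi)$. Our
networks have real inputs and arbitrary real weights. Each unit applies its
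activation to an affine combination of the inputs and of the units in earlier
layers. The output is an affine combination of all inputs and units. The
following count is essentially that of \cite{Tel}.

\begin{prop}\label{prop:count}
Suppose a network has $L$ hidden layers and $s$ units. Suppose each activation
is piecewise polynomial, not necessarily continuous, with at most $p$ pieces
and degree at most $d$, where $d\ge1$. Then its line complexity is at most
$2(2spd^L)^L$. For ReLU and threshold units, it is at most $2(4s)^L$.
\end{prop}
\begin{proof}
Consider an interval on which all units of the first $j$ layers are polynomials
in $t$ of degree at most $d^j$. The argument of a unit in the next layer is
either constant, or meets each breakpoint of its activation at most $d^j$
times. These points split the interval into at most $2s(p-1)d^j+1\le2spd^j$
intervals, counting single points. On each of them, the next layer has degree
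at most $d^{j+1}$. Hence, the output has at most $(2sp)^Ld^{L(L-1)/2}$
polynomial pieces. After $\varphi$ is subtracted, each piece splits into at
most $\max\{2,d^L\}$ monotone pieces.
\end{proof}

Denote by $D(t)$ the distance from $t$ to the nearest odd multiple of $2^{-m}$.

\begin{prop}\label{prop:saw}
Suppose $g$ is monotone on each of $N$ intervals that partition $[-1,1]$. Then
the set $S=\{t\in[-1,1]:|g(t)-D(t)^2|\le16^{-m}\}$ has measure at most
$(2N+4)2^{-m}$.
\end{prop}
\begin{proof}
Truncate the values of $g$ to $[0,4^{-m}]$, and let $\tilde g$ be the square
root of the result. The total variation of $\tilde g$ is at most $2N2^{-m}$, and
$|\tilde g-D|\le4^{-m}$ on $S$. On each of the $2^{m+1}$ intervals between
consecutive multiples of $2^{-m}$, the function $D$ is affine with slope
$\pm1$. The part of $S$ in such an interval therefore has diameter at most
$2\cdot4^{-m}$ plus the variation of $\tilde g$ there. Summing over the
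intervals gives the claim.
\end{proof}

\begin{theorem}\label{thm:net}
For every $0<\eps<1$ there is $c>0$ with the following property. If $V$ has
line complexity at most $N$, where $\ln N\le c\,\ell(n)$, then with probability
$1-o(1)$ over a standard $R$,
\[
\nu_\eta(V;R)\ge2^{n-n^\eps}\qquad\mbox{for }\ \eta=(nN)^{-5}.
\]
Consequently, $\psi(V;R)\ge2^{n-o(n)}$ with probability $1-o(1)$, and
$\Psi(V)\ge2^{n-o(n)}$.
\end{theorem}
\begin{proof}
Let $c=c_0\eps^2/100$ and $m=\lceil\log_2(nN)\rceil$. Since
$\ell(k)\sim\eps^2\ell(n)/25$, we have $m\le c_0\,\ell(k)$. We use a folklore
parametric problem with exponentially many breakpoints; see \cite{Car} for
early examples of this phenomenon. For $t\in[-1,1]$, let
\[
K_{ab}=-2^{1-a-b}\quad(a\ne b),\qquad y_a(t)=2^{1-a}\,t .
\]
With $z=\sum_a2^{-a}\tau_a$, we have $H(\tau;K,y(t))=\sum_a4^{-a}-z^2+2tz$. The
number $z$ ranges over all odd multiples of $2^{-m}$ in $(-1,1)$. Hence,
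\[
M(K,y(t))=\sum_a4^{-a}+t^2-D(t)^2 .
\]
Fix all the random choices of Section~\ref{sec:sub}, which do not depend on $t$,
and assume that $\mathcal E$ holds. The function
\[
g(t)=A(y(t))+C+\sum_a4^{-a}+t^2-2V_k(\xi;R(y(t)))
\]
has at most $N$ monotone pieces. If $(k,\xi)$ is $\eta$-clean for $R(y(t))$,
then by Proposition~\ref{prop:clean} and (\ref{eq:value}),
\[
|g(t)-D(t)^2|\le2k\eta+(k+1)\zeta\le(2nN)^{-4}\le16^{-m}.
\]
By Proposition~\ref{prop:saw}, this happens for a fraction at most
$(N+2)2^{-m}\le3/n$ of the values of $t$. Averaging (\ref{eq:transfer}) with
$y=y(t)$ over $t\in[-1,1]$ shows that its left-hand side is $o(1)$.
\end{proof}

By Proposition~\ref{prop:count}, for fixed piecewise polynomial activations the
theorem applies to networks of bounded depth and size
$n^{o(\ln n/(\ln\ln n)^2)}$. It also applies to networks of polynomial size and
depth $o(\ln n/(\ln\ln n)^2)$.

\subsection{Arbitrary algorithms}

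To cover greater depth and other architectures, we assume the randomized
exponential-time hypothesis. It says that, for some $\alpha'>0$, no
bounded-error randomized algorithm decides 3-SAT with $v$ variables in time
$O(2^{\alpha'v})$. By the sparsification lemma \cite{IPZ} and the standard
linear-size reduction through not-all-equal 3-SAT, it implies the following
statement, which is all we use.
\begin{quote}
(ETH)\ \ For some $\alpha>0$, no randomized algorithm with running time
$O(2^{\alpha m})$ determines the maximum cut size of every $m$-node graph with
probability at least $2/3$.
\end{quote}
The algorithms in the next two theorems are deterministic. They read the binary
expansions of their real inputs from left to right.

\begin{theorem}\label{thm:alg}
Assume {\rm(ETH)}. For every $0<\eps<1$ there is $c>0$ such that, if an
algorithm computes $V_k(\xi;R)$ from $(k,\xi,R)$ in time $2^{c\,\ell(n)}$, then
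for standard $R$,
\[
\limsup_{n\to\infty}\ \PP\big[\nu_{1/n}(V;R)\ge2^{n-n^\eps}\big]=1 .
\]
\end{theorem}
\begin{proof}
Otherwise, there is $\gamma>0$ such that the left-hand side of
(\ref{eq:transfer}), with $\eta=1/n$, is at least $\gamma$ for all large $n$.
Consider a graph with $m$ nodes, $m$ large, and edge set $E$. Choose the least
$n$ with $k\ge16$ and $m\le c_0\,\ell(k)$. Then $n=2^{o(m)}$ and
$\ell(n)=O(m)$, with a constant that depends only on $\eps$. Let $-K$ be the
adjacency matrix, so that $H(\tau;K,0)=2\,\mathrm{cut}(\tau)-|E|$.

Sample $R(0)$ and $\xi$, compute the greedy completion $x$ of $\xi$, and output
$\tau=\pi(2x-\one)$. By Proposition~\ref{prop:transfer}, with probability at
least $\gamma-o(1)$ the event $\mathcal E$ holds and $(k,\xi)$ is $\eta$-clean.
In that case Proposition~\ref{prop:clean}, Theorem~\ref{thm:embed},
(\ref{eq:spin}) and (\ref{eq:value}) give
\[
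H(\tau;K,0)\ge M(K,0)-4k/n-2(k+1)\zeta>M(K,0)-2 ,
\]
so $\tau$ is a maximum cut. The best of $O(1/\gamma)$ independent runs is a
maximum cut with probability at least $2/3$.

It remains to account for precision. The estimator reads at most
$t=\lceil2^{c\,\ell(n)}\rceil$ digits of each entry. The matrix $R(0)$ is given
by explicit formulas in polynomially many uniform and normal variables. It can
therefore be sampled to accuracy $2^{-t-n}$, with failure probability $o(1)$,
in time $(nt)^{O(1)}$. By Proposition~\ref{prop:transfer}, with probability
$1-o(1)$ no off-diagonal entry is within $2^{-t-n}$ of a multiple of $2^{-t}$,
and then all the digits that are read are correct. The total time is
$(nt)^{O(1)}=2^{O(cm)+o(m)}$, which contradicts (ETH) if $c$ is small enough.
\end{proof}

Without the step of Section~\ref{sec:sub}, the reduction tolerates an error that
grows as a power of the dimension.

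\begin{theorem}\label{thm:sk}
Assume {\rm(ETH)}. There is $c>0$ such that no algorithm with running time
$2^{c\,\ell(k)}$ has the following property for all large $k$. With probability
at least $3/4$ over a standard $k\times k$ matrix $J$, for every
$h\in[-k^2,k^2]^k$, its output on $(J,h)$ is within $k^c$ of $M(J,h)$.
\end{theorem}
\begin{proof}
Let $c<c_0$. Given a graph with $m$ nodes, choose the least $k\ge16$ with
$m\le c_0\,\ell(k)$. Let $K$ be the adjacency matrix multiplied by
$-\lfloor k^{c_0}\rfloor$. Run the algorithm on the matrix $J$ of
Section~\ref{sec:hide} and on a rational $h\in[-k^2,k^2]^k$ with
$\|h-h(0)\|_\infty\le1/k$. By Proposition~\ref{prop:tv} and
Theorem~\ref{thm:embed}, with probability at least $3/4-o(1)$ the output is
within $k^c+2$ of
\[
C+\lfloor k^{c_0}\rfloor\,\big(2\max_\tau\mathrm{cut}(\tau)-|E|\big).
\]
Since $C$ can be computed from $J$ and the blocks, this determines the maximum
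cut size. Precision and running time are handled as in the previous proof.
\end{proof}

\section{Another example: the Knapsack problem}

A lower bound on the expectation $\Psi$ alone may use rare instances. This is
much simpler, and it gives a stronger bound on the depth. Let the profits $c_j$
and the weights $a_j$ be uniform on $[0,1]$, and let the capacity $b$ be uniform
on $[0,n]$, all independent. When $t=b-\sum_{j>k}a_j\xi_j\ge0$, denote by
$V_k^*(\xi)$ the maximum profit obtainable from the first $k$ items with
capacity $t$. As in \cite[Section 4.1]{MWDS}, let $\Psi$ be the expected total
deviation over these feasible sub-instances. By \cite[Proposition 9]{MWDS}, the
error at a feasible sub-instance is at most the total deviation in its subtree.

\begin{theorem}\label{thm:knap}
If a Knapsack estimator $V$ has line complexity at most $N$, where
$2\le N\le2^{n-3}$, then $\Psi(V)\ge2^{n-O((\ln N)^2)}/n$. In particular, a
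ReLU network with $L$ hidden layers, $s\ge2$ units and $\Psi(V)\le n$ has
$L\ln s=\Omega(\sqrt n\,)$.
\end{theorem}
\begin{proof}
Let $m=\lceil\log_2N\rceil+2$ and $\gamma=2^{-m}$. With probability
$(\gamma/(10m))^{2m}=2^{-O(m^2)}$, both $a_j$ and $c_j$ lie within
$\gamma/(20m)$ of $2^{-j}$ for all $j\le m$. Fix all profits and weights so that
this holds, and fix $\xi\in\{0,1\}^{n-m}$. The residual capacity $t$ has density
$1/n$ on $[0,1]$. Regard $V_m^*(\xi)$ and $V_m(\xi)$ as functions of $t$.

Let $t=(i+x)\gamma$, with $i\in\{0,\ldots,2^m-1\}$ and $0.1\le x\le0.9$. A set
$S\subseteq\{1,\ldots,m\}$ fits if and only if $\sum_{j\in S}2^{-j}\le i\gamma$.
Hence, $t-V_m^*(\xi)$ is within $\gamma/20$ of $x\gamma$.

Fix $x\in[0.1,0.4]$, and list the $2^{m+1}$ points $(i+x)\gamma$ and
$(i+x+\frac12)\gamma$ in increasing order. Along this list, $t-V_m^*(\xi)$
alternately rises and falls by at least $2\gamma/5$. The list contains
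$2^{m-1}$ disjoint triples of consecutive points. At least
$2^{m-1}-N\ge2^{m-2}$ of them lie within a monotone piece of $t-V_m(\xi)$, and
each of these contains a point where $|V_m(\xi)-V_m^*(\xi)|\ge\gamma/5$.
Integrating over $x$, we obtain
\[
\int_0^1|V_m(\xi)-V_m^*(\xi)|\,dt\ \ge\
0.3\,\gamma\cdot2^{m-2}\cdot\frac\gamma5\ \ge\ \frac{\gamma}{100}.
\]
Summing over the $2^{n-m}$ disjoint subtrees gives
$\Psi(V)\ge2^{n-O(m^2)}/n$. The last claim follows from
Proposition~\ref{prop:count}.
\end{proof}

\end{document}
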